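# On the load distribution and rational resonances of single-cell Trickle networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The Trickle algorithm saves energy in wireless sensor networks by letting only a few nodes broadcast in each interval. In this paper, we ask whether the nodes share this work equally. We consider a lossless single cell of $n$ nodes in steady state. The interval skews are drawn once, independently and uniformly, the redundancy constant $k$ is fixed, and the listen-only parameter $\eta=\eta_n$ is bounded away from 0 and 1. We show that the load becomes uniform in total variation if and only if the distance from $\eta+\sqrt{\pi(1-\eta)/(2n)}$ to each rational number is of larger order than $1/n$. Hence, if $\eta$ is tuned so that the usual Poisson model predicts a prescribed message count, the load becomes uniform precisely when that count is irrational. In the rational case with $k=1$, we determine the limiting load profile. It is random, and is an explicit exponential functional of a Brownian bridge.

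**Mathematics Subject Classification** 60K37 · 60J20 · 90B18

## 1 Introduction

The Trickle algorithm [8], standardized in [7], keeps the information in a wireless sensor network consistent at a low cost. Each node schedules one broadcast per interval, and cancels it if it has already heard $k$ identical messages. Since the nodes run on batteries, it matters both how many messages are sent and which nodes send them.

The first question is studied by Meyfroyt, Borst, Boxma and Denteneer [9]. They introduce a parameter $\eta$ for the length of the listen-only period and replace the broadcasting attempts in a single cell by a Poisson process. They then compute the message count and the inter-transmission times. With a two-node example, they also point out that a listen-only period can put the entire load on one node. Their model cannot tell whether such effects survive in a large cell, because it forgets that each node returns with the same skew in every interval.

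The second question has mostly been studied in multi-cell networks, where nodes with few neighbors are favored [2,10,15]. Timing pathologies are reported in [4]. To our knowledge, the load distribution of a large unsynchronized single cell has not been analyzed. All nodes have the same neighbors there, so one might expect the load to even out.

The goal of this paper is to decide when it does. We analyze the algorithm itself, without the Poisson approximation, in a lossless single cell with fixed uniform random skews, fixed $k$, and $\eta$ bounded away from 0 and 1. Our first contribution is a necessary and sufficient condition for the load to become uniform in total variation. The condition is arithmetic, and fails in a window of width of order $1/n$ around each rational number. Secondly, we show that inside such a window the $n^{-1/2}$ fluctuations of the empirical skew distribution are amplified into load differences of order one. For $k=1$ we obtain the load profile explicitly.

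This profile is the stationary density of a diffusion in a periodic Brownian potential. Motion in such potentials goes back to Sinai [14] and Brox [1]. Its approximation by weakly disordered walks is studied in [13], the periodic case in [11], and the formula for the stationary density on a ring is classical (see [3]). Resonances at rational numbers occur in the loop models of Hammond and Kenyon [5], and mode locking of noiseless disordered circle maps is studied in [12]. We use none of these results in the proofs. We do borrow two standard methods: perturbed test functions [6], and the division into major and minor arcs from analytic number theory.

### 1.1 Organization of the paper

Section 2 describes the algorithm, and Sect. 3 lists the main results. In Sect. 4, we derive a balance equation for the phases of the transmissions. We analyze it away from simple rationals in Sect. 5 and near them in Sect. 6. In Sect. 7, we deduce the main results and discuss them. Section 8 concludes, and two technical lemmas are proved in the Appendix.

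## 2 The Trickle algorithm

### 2.1 Algorithm description

We use the single-cell setting of [9]. There are $n$ nodes, all up to date and all using intervals of length 1. Every transmission is instantaneous and is heard by all nodes. The skews $S_1,\dots,S_n$ are independent and uniform on $[0,1)$, and node $i$ starts an interval at each time in $S_i+\mathbb Z$. We write $\mathcal S$ for the set of all starting times. In the interval starting at $s\in\mathcal S$, the node acts as follows:

1. It draws a timer $\theta_s$ uniformly from $[\eta,1]$, independently of everything else.
2. At time $s+\theta_s$ it makes an *attempt*. It transmits if and only if it has heard fewer than $k$ transmissions since time $s$.

Throughout, $k\ge1$ and $\eta_0>0$ are fixed, and $\eta=\eta_n\in[\eta_0,1-\eta_0]$ is deterministic.

### 2.2 Steady state and load

Fix the skews. At integer times, record for each node its counter, capped at $k$, and whether its timer has expired. This gives a finite Markov chain, which eventually enters a recurrent class. By the steady state we mean any one of these classes. All our estimates are uniform in this choice.

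Let $N$ be the long-run number of transmissions per unit time. The *load* $L_i$ is the long-run fraction of transmissions made by node $i$. We measure the imbalance by
$$I_n=\sum_{i=1}^n\Big|L_i-\frac1n\Big|.$$
These quantities depend on the skews, and convergence in probability or in distribution refers to the law of the skews.

## 3 Main results for single-cell networks

Let $Y$ have the Rayleigh density $ye^{-y^2/2}$, $y>0$, and put
$$h=\sqrt{\frac{1-\eta}{n}},\qquad \rho=\rho_n=\mathbb E[\eta+hY]=\eta+\sqrt{\frac{\pi(1-\eta)}{2n}}.\tag{1}$$
By Eqs. (29) and (35) of [9], the message count of the Poisson model is
$$N_P=\frac{k\,\mathbb E[(\eta+hY)^{k-1}]}{\mathbb E[(\eta+hY)^{k}]}=\frac k\rho+\mathcal O(n^{-1}).\tag{2}$$
All results below are under the assumptions of Sect. 2, and also hold along subsequences.

**Theorem 1** *For every $k\ge 1$, we have $I_n\to0$ in probability if and only if*
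$$n|\rho_n-r|\to\infty\quad\text{for every rational number } r.\tag{3}$$

By (1) and (2), this has the following consequence.

**Corollary 1** *(a) If $\eta\in(0,1)$ does not depend on $n$, then $I_n\to0$ in probability.*

*(b) Fix $\beta>k$ and suppose that $\eta_n$ is chosen so that $N_P=\beta+\mathcal O(n^{-1})$. Then $I_n\to0$ in probability if and only if $\beta$ is irrational.*

Next, we consider the *resonant* case, in which
$$n\Big(\rho_n-\frac pq\Big)\to x\in\mathbb R\quad\text{for coprime integers }0<p<q.\tag{4}$$
Define
$$B_n(s)=\sqrt n\Big(\frac1n\#\{i:\ qS_i \bmod 1\le s\}-s\Big),\quad 0\le s\le1,\qquad \alpha=\frac{\sqrt{2\pi}}{(4-\pi)\sqrt{q(q-p)}}.$$
By Donsker's theorem, $B_n$ converges in distribution to a standard Brownian bridge $B$. We extend both periodically. Let $\mathcal L_n=\sum_iL_i\delta_{S_i}$ be the load, viewed as a measure on the circle.

**Theorem 2** *Let $k\ge1$ and assume (4). Then*
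$$\lim_{a\downarrow0}\liminf_{n\to\infty}\mathbb P[I_n>a]=1.$$
*In every subsequential limit $(B,\mathcal L)$ of $(B_n,\mathcal L_n)$, the measure $\mathcal L$ almost surely has a density $e^{-\alpha B(qs)}g(s)$, where $g$ has period $1/q$ and bounded variation.*

For $k=1$ we can identify the profile. Let $\Lambda_0(\omega)=\mathbb E\,e^{\mathrm i\omega(Y-\sqrt{\pi/2})}$ and
$$A_1(\omega)=\iint_{y,z>0} z\,e^{-(y+z)^2/2+\mathrm i\omega y}\,dy\,dz,\qquad A_2(\omega)=\iint_{y,z>0} z\,e^{-(y+z)^2/2+\mathrm i\omega z}\,dy\,dz.$$
Define the constants
$$c_q=\frac1\pi\int_0^\infty \operatorname{Re}\frac{\mathrm i\omega A_1(\omega)A_2(\omega)\,e^{-\mathrm i\omega\sqrt{\pi/2}}\,\Lambda_0(\omega)^{q-1}}{1-\Lambda_0(\omega)^q}\,d\omega,\qquad \nu=\frac{x+c_q}{(1-\pi/4)(q-p)},\tag{5}$$
and the function
$$f_B(s)=\frac1{Z_B}\int_0^1\exp\big[\alpha(B(s+y)-B(s))-\nu y\big]\,dy,\tag{6}$$
where $Z_B$ makes $f_B$ a probability density on $[0,1]$.

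**Theorem 3** *Let $k=1$ and assume (4). Then*
$$\sum_{i=1}^n\Big|L_i-\frac1nf_{B_n}(qS_i)\Big|\to0\quad\text{in probability}.$$
*Moreover,*
$$I_n\xrightarrow{d}\int_0^1|f_B(s)-1|\,ds,\qquad n\Big(\frac1N-\frac pq\Big)\xrightarrow{d}\Big(1-\frac\pi4\Big)(q-p)\,\frac{1-e^{-\nu}}{Z_B}.$$

At the center of the window, $x=-c_q$, the profile $f_B$ is simply proportional to $e^{-\alpha B}$.

## 4 Modeling the broadcasting process

From now on $n$ is large. Note that $h^2$ is of order $1/n$. Constants $C,c>0$ depend only on $k$ and $\eta_0$, unless stated otherwise. We write $a\lesssim b$ or $a=\tilde{\mathcal O}(b)$ if $|a|\le C(\log n)^Cb$. A quantity is *negligible* if it decays faster than every power of $n$.

Functions on the circle are identified with 1-periodic functions. We write $\|\cdot\|$ for the supremum norm, $e_m(t)=e^{2\pi\mathrm imt}$, and $\hat\phi(m)$ for Fourier coefficients. For a measure $\mu$ and a density $f$, we put $\|\mu-f\|_{TV}=\sup_{\|\phi\|\le1}|\mu(\phi)-\int f\phi|$.

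Let $\xi(ds)=\sum_i\delta_{S_i}(ds)-n\,ds$, extended periodically. We call the skews *regular* if
$$|\xi(J)|\le\sqrt{n\max(|J|,h)}\,\log n\ \text{ for all arcs }J,\qquad |\hat\xi(m)|\le\sqrt n\log n\ \text{ for }|m|\le n.\tag{7}$$
By Bernstein's inequality and a union bound over a grid of mesh $1/n$, this fails with negligible probability. We assume from now on that the skews are regular.

### 4.1 $k=1$

Let $t_1<t_2<\cdots$ be the transmission times, and define
$$\Phi(t)=\min\{s+\theta_s:\ s\in\mathcal S,\ s>t\},\qquad P\phi(t)=\mathbb E\,\phi(\Phi(t)),$$
where the expectation is over the timers. For $k=1$ we have $t_{j+1}=\Phi(t_j)$, so the transmission times form a Markov chain with kernel $P$. The Poisson model of [9] replaces $P$ by
$$P_0\phi(t)=\mathbb E\,\phi(t+\eta+hY).$$
We write $V=P-P_0$ and $A=I-P_0$. These operators do not involve $k$, and we will use them for all $k$.

Put $G_0(y)=e^{-y^2/(2h^2)}$, $y_*=h\log n$, and
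$$X(t,y)=\frac1{1-\eta}\int_0^y\xi((t,t+z])\,dz,\qquad V_1\phi(t)=\int_0^\infty\phi(t+\eta+y)\,\partial_y\big[G_0(y)X(t,y)\big]\,dy.$$
The operator $V_1$ is the part of $V$ that is linear in $\xi$. The drift caused by the skews is $b=V\,\mathrm{id}$, so that $\mathbb E\,\Phi(t)=t+\rho+b(t)$. Its linear part is $b_1=V_1\mathrm{id}$.

**Lemma 1** *(a) Uniformly in $t$, the signed measures $V(t,\cdot)$ and $V_1(t,\cdot)$ have mass zero and total variation $\tilde{\mathcal O}(h^{1/2})$. Their difference has total variation $\tilde{\mathcal O}(h)$. The parts of $P,P_0,V_1$ outside $[t+\eta,t+\eta+y_*]$ have negligible total variation and moments. In particular,*
$$\|V\phi\|+\|V_1\phi\|\lesssim h^{3/2}\|\phi'\|,\qquad\|(V-V_1)\phi\|\lesssim h^2\|\phi'\|.\tag{8}$$
*(b) For $|m|,|m'|\le1/h$, we have $|\hat b(m')|\lesssim h^2$ and $|\widehat{Ve_m}(m')|\lesssim|m|h^2$.*

*Proof* For $y\le y_*$,
$$G(t,y):=\mathbb P[\Phi(t)>t+\eta+y]=\prod_{s\in\mathcal S\cap(t,t+y]}\Big(1-\frac{t+y-s}{1-\eta}\Big).$$
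The fractions in the product sum to $y^2/(2h^2)+X$. By (7), their squares sum to $\tilde{\mathcal O}(h)$, while $X\lesssim h^{1/2}$ and $\partial_yX\lesssim h^{-1/2}$. Hence $G=G_0(1-X+\tilde{\mathcal O}(h))$. The hazard rate is
$$\sum_{s\in\mathcal S\cap(t,t+y]}\frac1{1-\eta-(t+y-s)}=\frac y{h^2}+\partial_yX+\tilde{\mathcal O}(1).$$
Multiplying the two expansions gives
$$-\partial_yG=-G_0'+\partial_y(G_0X)+\tilde{\mathcal O}(1).$$
Also, $G(t,y_*)$ is negligible and $\Phi(t)\le t+2$. This proves (a).

Integration by parts gives $V_1\phi(t)=-\int_0^\infty\phi'(t+\eta+y)G_0(y)X(t,y)\,dy$. By (7), the Fourier coefficients of $X(\cdot,y)$ of order at most $n$ are $\tilde{\mathcal O}(y^2/h)$. Since $\int y^2G_0(y)\,dy=\mathcal O(h^3)$, part (b) holds for $V_1$. By (8), it then holds for $V$. □

We also need the spectrum of $P_0$. We have $P_0e_m=\lambda_me_m$, where $\lambda_m=e_m(\eta)\mathbb E\,e_m(hY)$. The characteristic function of $Y$ has modulus less than 1 away from the origin and decays quadratically. Thus
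$$|\lambda_m|\le(1+cm^2h^2)^{-1},\qquad|\lambda_m-e_m(\rho)|\le Cm^2h^2.$$
It follows that
$$|1-\lambda_m|\ge c\big(\operatorname{dist}(m\rho,\mathbb Z)+m^2h^2\big),\qquad|m|\le1/h.\tag{9}$$
It also follows that, if $Mh\le1$ and $KM^2h^2\ge\log^2n$, then
$$P_0^K\phi=\sum_{|m|\le M}\lambda_m^K\hat\phi(m)e_m+(\text{negligible})\cdot\|\phi\|.\tag{10}$$

### 4.2 $k\ge2$

Let $\Phi(t)=\Phi_1(t)<\Phi_2(t)<\cdots$ be the attempt times of the intervals starting after $t$. The sender of $t_{j+k}$ started its interval after $t_j$, so $t_{j+k}$ is one of the $\Phi_l(t_j)$. Every $\Phi_l(t_j)$ that precedes $t_{j+k}$ is a transmission. Hence
$$\Phi(t_j)\le t_{j+k}\le\Phi_k(t_j).\tag{11}$$
We call step $j$ *delayed* if $t_{j+k}>\Phi(t_j)$. Thus there are $k$ interleaved sequences, each following $P$ except when it is delayed by another one.

Write $\langle\cdot\rangle$ for the long-run average over $j$, and define
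$$\mu(\phi)=\langle\phi(t_j)\rangle,\quad v=\langle t_{j+k}-t_j\rangle=\frac kN,\quad\kappa=\langle t_{j+k}-\Phi(t_j)\rangle,\quad\kappa_0=\langle\mathbb 1\{j\text{ is delayed}\}\rangle.$$
The probability measure $\mu$ on the circle is the *phase distribution*. Everything below also applies to $k=1$, where $\kappa=\kappa_0=0$.

The timers of intervals starting after $t_j$ are independent of the history up to $t_j$. Given that history, $\Phi(t_j)$ therefore has law $P(t_j,\cdot)$. For locally bounded $H$ with $H(t+1)=H(t)+\bar H$, we obtain the balance equation
$$\bar H\,v=\mu(PH-H)+\big\langle H(t_{j+k})-H(\Phi(t_j))\big\rangle.\tag{12}$$
In particular, for periodic $\phi$, the quantity $|\mu((I-P)\phi)|$ is at most $\kappa\|\phi'\|$, and also at most $2\kappa_0\|\phi\|$.

**Lemma 2** *We have $\langle(t_{j+k}-t_j-\eta)^2\rangle\le Ch^2$. Up to a negligible term, $\kappa_0\lesssim\kappa/h$.*

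*Proof* For $y\le y_*$, the number of $l$ with $\Phi_l(t)\le t+\eta+y$ is a sum of independent Bernoulli variables with mean $y^2/(2h^2)+o(1)$. Chernoff's bound gives $\mathbb P[\Phi_k(t)>t+\eta+y]\le Ce^{-cy^2/h^2}$. Together with (11) and $\Phi_k(t)\le t+2$, this proves the first claim.

Whether step $j$ is delayed is known at time $\Phi(t_j)$. If it is delayed, then $t_{j+k}\ge\Phi_2(t_j)$. Apart from an event of negligible probability, $\Phi(t_j)\le t_j+\eta+y_*/2$. Until time $t_j+\eta+y_*$, the total hazard rate of the intervals starting after $t_j$ is at most $Ch^{-1}\log n$. So, with conditional probability at least $1/2$, the delay is at least $h/\log^2n$. This proves the second claim. □

The next lemma reduces the control of the delays to a question about $P$ alone.

**Lemma 3** *Let $H=H_0+H_1$, where $H_0(t+1)=H_0(t)+1$, $C_1^{-1}\le H_0'\le C_1$, and $H_1$ is periodic with $\|H_1\|\le h^{5/4}$. Suppose that $\|PH-H-v_0\|\le\varepsilon\le h$ for a constant $v_0$. Then $\kappa\le C(h^2+\varepsilon)$, where $C$ may depend on $C_1$.*

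*Proof* By (12),
$$v-v_0\ge-\varepsilon+\kappa/C_1-2\kappa_0h^{5/4}.$$
In view of Lemma 2, it suffices to show that $v-v_0\le C(h^2+\varepsilon)$.

Since $PH(t)=H(t+\eta)+\mathcal O(h)$, we have $H(t+\eta)-H(t)=v_0+\mathcal O(h)$. Integrating over a period gives $v_0=\eta+\mathcal O(h)$. Put $z_j=H(t_j)-jv_0/k$. By Lemma 2, $\langle(z_{j+k}-z_j)^2\rangle\le Ch^2$.

Let $Y_1,\dots,Y_k$ be independent, with a common smooth density supported in $[0,\eta_0/(2k)]$. Define
$$\Psi(y_1,\dots,y_k)=\mathbb E\max_l(y_l+Y_l).$$
This function is symmetric, has bounded second derivatives, and satisfies $0\le\partial_1\Psi\le1$. The sequence $\Psi_j=\Psi(z_j,\dots,z_{j+k-1})$ stays within a bounded distance of $z_j$. Taylor's formula therefore gives
$$\frac{v-v_0}k=\langle\Psi_{j+1}-\Psi_j\rangle=\big\langle\partial_1\Psi(z_j,\dots,z_{j+k-1})\,(z_{j+k}-z_j)\big\rangle+\mathcal O(h^2).$$

If step $j$ is delayed, then $t_{j+k-1}\ge\Phi(t_j)\ge t_j+\eta$. In that case
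$$z_{j+k-1}-z_j\ge v_0/k-\mathcal O(h)>\eta_0/(2k),$$
and the weight $\partial_1\Psi$ vanishes. We may thus replace $z_{j+k}-z_j$ by $H(\Phi(t_j))-H(t_j)-v_0$.

Next, replace the weight by $\partial_1\Psi(z_j,z_{j+1-k},\dots,z_{j-1})$. By the Cauchy–Schwarz inequality, this costs $\mathcal O(h^2)$. The new weight is known at time $t_j$, so the remaining average is at most $\varepsilon$. □

Taking $H=\mathrm{id}$ gives the first bounds $\kappa\lesssim h^{3/2}$ and $\kappa_0\lesssim h^{1/2}$. Since $A=(I-P)+V$, we get $|\mu(A\phi)|\lesssim h^{1/2}\|\phi\|$. Consequently,
$$|\mu(\phi)-\mu(P_0^K\phi)|\lesssim Kh^{1/2}\|\phi\|,\qquad K\ge1.\tag{13}$$

## 5 Phase distribution away from simple rationals

Put $\gamma=1/4000$. We say that $\rho$ lies on a *major arc* if $|\rho-p/q|\le h$ for some coprime $p,q$ with $1\le q\le h^{-4\gamma}$. Otherwise it lies on a *minor arc*.

**Proposition 1** *On the minor arcs, $\|\mu-1\|_{TV}\lesssim h^{\gamma/2}$.*

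*Proof* Let $M=h^{\gamma-1}$ and $K=\lceil h^{-2\gamma}\log^2n\rceil$. For $0<|m|\le M$, put $a_m=h^2|m|/|1-\lambda_m|$.

*Step 1: small divisors.* We claim that
$$\max_ma_m\lesssim h^{4\gamma},\qquad\sum_ma_m\lesssim h^\gamma.\tag{14}$$
By Dirichlet's theorem, $\rho=p/q+\Delta$ with $p,q$ coprime, $q\le2M$ and $|\Delta|\le1/(2Mq)$.

If $q\nmid m$, then $\operatorname{dist}(m\rho,\mathbb Z)\ge\frac12\operatorname{dist}(mp/q,\mathbb Z)$. By (9),
$$a_m\le C\min(1/|m|,\,h^2|m|q)\le Ch^{1/2}.$$
Summing over blocks of $q$ consecutive integers, these $a_m$ add up to at most $Ch^2M(M/q+1)q\log(2q)\lesssim h^{2\gamma}$.

If $q\mid m$, then (9) gives $a_m\le C/(|\Delta|h^{-2}+|m|)$. On a minor arc there are two possibilities. If $q>h^{-4\gamma}$, these terms sum to $\tilde{\mathcal O}(h^{4\gamma})$. If $|\Delta|>h$, each is $\mathcal O(h)$, and they sum to $\mathcal O(Mh)=\mathcal O(h^\gamma)$. This proves (14).

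*Step 2: solving the Poisson equation approximately.* Define the norm
$$[\phi]=\max\Big(h^{-3/2}\|\phi\|,\ h^{-2}\max_{|m|\le M}|\hat\phi(m)|\Big).$$
By Lemma 1, $[b]\lesssim1$, and $[Ve_m]\lesssim|m|$ for $|m|\le M$. Let
$$T_1\phi=\sum_{0<|m|\le M}\frac{\lambda_m^K\hat\phi(m)}{1-\lambda_m}e_m,\qquad T_2\phi=\sum_{l=0}^{K-1}P_0^l\phi.$$
By (10), $\phi=\hat\phi(0)+A(T_1+T_2)\phi$, up to a negligible multiple of $\|\phi\|$. Using $A=(I-P)+V$ and $\|VT_2\phi\|\lesssim Kh^2[\phi]$, we find
$$\phi=(I-P)(T_1+T_2)\phi+VT_1\phi+\tilde{\mathcal O}(Kh^2[\phi]).$$
By (14), both $\|(T_1\phi)'\|$ and $[VT_1\phi]$ are $\tilde{\mathcal O}(h^\gamma[\phi])$. So $VT_1$ is a contraction, and iterating the last display gives $\phi=(I-P)(\phi_1+\phi_2)+\phi_3$, with
$$\|\phi_1'\|\lesssim h^\gamma[\phi],\qquad\|\phi_2\|\lesssim Kh^{3/2}[\phi],\qquad\|\phi_3\|\lesssim Kh^2[\phi].\tag{15}$$

*Step 3: conclusion.* For $\phi=b$, the function $H=\mathrm{id}+\phi_1+\phi_2$ satisfies $PH-H=\rho+\phi_3$. Lemmas 2 and 3 give $\kappa\lesssim Kh^2$ and $\kappa_0\lesssim Kh$. Then (12) and (15) show that $|\mu(\phi)|\lesssim Kh^2[\phi]$ for every bounded $\phi$. Hence
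$$|1-\lambda_m|\,|\mu(e_m)|=|\mu(Ae_m)|\le2\pi|m|\kappa+|\mu(Ve_m)|\lesssim Kh^2|m|.$$
By (14),
$$\sum_{0<|m|\le M}|\mu(e_m)|^2\lesssim K^2\sum_ma_m^2\lesssim h^\gamma.$$
The proposition now follows from (13), (10) and the Cauchy–Schwarz inequality. □

## 6 Phase distribution near simple rationals

We now assume that $\rho=r+\Delta$, where $r=p/q$ is in lowest terms, $q\le h^{-1/1000}$ and $|\Delta|\le h$. We write a step from $t$ as $t\mapsto t+r+\zeta$. Expectations under $P(t,\cdot)$ and $P_0(t,\cdot)$ are denoted by $\mathbb E_t$ and $\mathbb E^0$. Then $\mathbb E^0\zeta=\Delta$, and we put
$$D=\tfrac12\mathbb E^0\zeta^2=(1-\pi/4)h^2+\tfrac12\Delta^2,\qquad K=\lceil h^{-1/4}\rceil.$$

### 6.1 The random potential

Modulo $1/q$, the steps are small. The first lemma splits the linear part of the drift into the contribution of a potential $U$ and that of a small corrector $\chi$. We write $U_t(z)=U(t+z)-U(t)$.

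**Lemma 4** *There are a smooth function $U$ of period $1/q$ and a function $\chi$ of period 1 such that*
$$b_1(t)+\mathbb E^0\int_0^\zeta U_t(z)\,dz=A\chi(t)\tag{16}$$
*and*
$$\|U'\|\lesssim h^{-1/2},\qquad\|\chi\|\lesssim q^5h^{3/2},\qquad\|U-\alpha_nB_n(q\,\cdot)\|\lesssim h^{1/2}.$$
*Here $\alpha_n=h^2\sqrt{\pi/2}\big/\big(2qD\sqrt{1-\eta}\big)\le C/q$.*

*Proof* See Appendix. □

The second-order terms are of the same size as $D$, so they cannot be discarded. Put $\Theta_t(t+r+z)=\int_0^zU_t(y)\,dy+\chi(t+r+z)$, and collect these terms in
$$R(t)=b(t)-b_1(t)+V_1\Theta_t(t)+\mathbb E^0\Big[\frac12\int_0^\zeta U_t(z)^2\,dz+\chi(t+r+\zeta)U_t(\zeta)\Big].\tag{17}$$
By Lemmas 1 and 4, $\|R\|\lesssim q^5h^2$. The next lemma says that $R$ acts as a constant drift.

**Lemma 5** *There is a deterministic number $w$, with $|w|\lesssim q^5h^2$, such that $\|P_0^KR-w\|\le h^{2.05}$ outside an event of negligible probability. If $r$ is fixed, then $nw$ is bounded. If in addition $\Delta/h\to0$, then $nw\to c_q$.*

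*Proof* See Appendix. □

### 6.2 The diffusion equation

For the rest of this section, we assume the estimate of Lemma 5 and that $\|B_n\|\le C_0$. Constants may now depend on $C_0$, and $\|U\|\le C$. The law of $B_n$ does not depend on $q$, so this restriction has probability close to 1 when $C_0$ is large. Put
$$u=\frac{\Delta+w}D,\qquad\|g\|_*=\|g\|+\|g'\|+h^{0.9}\|g''\|.$$
Note that $|u|\le C/h$.

**Lemma 6** *Let $g$ be smooth with period $1/q$. Let $F'=e^Ug$ and $\bar H=\int_0^1e^Ug$. There is a function $H$ such that $H-F$ is periodic, $\|H-F\|\le h^{1.4}\|g\|$, and*
$$\big\|PH-H-r\bar H-De^U(g'+ug)\big\|\le Ch^{2.05}\|g\|_*.\tag{18}$$

*Proof* First take $\tilde H=F+\chi F'$. Since $F'$ has period $1/q$,
$$(P-I)\tilde H(t)=r\bar H+\mathbb E_t\Big[\int_0^\zeta F'(t+z)\,dz+\chi(t+r+\zeta)F'(t+\zeta)\Big]-\chi(t)F'(t).$$
Up to a negligible error, we may assume $|\zeta|\lesssim h$, so that $U_t\lesssim h^{1/2}$ on the range of integration. Substitute
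$$F'(t+z)=e^{U(t)}e^{U_t(z)}\big(g(t)+zg'(t)+\mathcal O(z^2\|g''\|)\big).$$
The remainder contributes $\tilde{\mathcal O}(h^3\|g''\|)$. By Lemma 1, the coefficient of $e^{U(t)}g'(t)$ is $D+\tilde{\mathcal O}(q^5h^{5/2})$. The coefficient of $e^{U(t)}g(t)$ is
$$\mathbb E_t\Big[\int_0^\zeta e^{U_t(z)}dz+\chi(t+r+\zeta)e^{U_t(\zeta)}\Big]-\chi(t).\tag{19}$$

We expand the exponentials in (19). The leading term is $\mathbb E_t\zeta=\Delta+b(t)$. By (16) and Lemma 1, the terms linear in $(U,\chi)$ give
$$P\Theta_t(t)-\chi(t)=-b_1(t)+V_1\Theta_t(t)+\tilde{\mathcal O}(q^5h^{5/2}).$$
With an error of the same order, we can replace $\mathbb E_t$ by $\mathbb E^0$ in the quadratic terms and drop the higher terms. So (19) equals $\Delta+R(t)+\tilde{\mathcal O}(q^5h^{5/2})$.

It remains to replace $R$ by $w$. Let $\chi_2=\sum_{l<K}P_0^l(R-w)$ and $H=\tilde H+\chi_2F'$. Then $\|\chi_2\|\lesssim q^5h^{7/4}$, and Lemma 5 gives $A\chi_2=R-w+\mathcal O(h^{2.05})$. Moreover, $F'(t+\zeta)-F'(t)\lesssim h^{1/2}\|g\|_*$. Together with Lemma 1, this yields
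$$(P-I)(\chi_2F')=-F'A\chi_2+\tilde{\mathcal O}(q^5h^{9/4}\|g\|_*).$$
Adding the two expansions proves (18). The bound on $H-F=(\chi+\chi_2)F'$ is immediate. □

Inserting this $H$ in (12) and using Lemma 2, we obtain
$$\big|\bar H(v-r)-D\,\mu\big(e^U(g'+ug)\big)\big|\le C\kappa\|g\|+Ch^{2.05}\|g\|_*.\tag{20}$$
This is an approximate stationary equation for a diffusion in the potential $U$ with tilt $u$. The stationary density of that diffusion is
$$f_*(t)=\frac1{Z_*}\int_0^{1/q}e^{U(t+y)-U(t)-uy}\,dy,$$
where $Z_*$ makes $\int_0^1f_*=1$. Note that $|(\log f_*)'|\lesssim h^{-1/2}$. Put $J_*=(1-e^{-u/q})/Z_*$. Then $-(f_*e^U)'+uf_*e^U=J_*e^U$, and hence
$$\int_0^1f_*e^U(g'+ug)=J_*\int_0^1e^Ug.\tag{21}$$

**Proposition 2** *We have $\kappa\le Ch^2(1+h^{0.05}|u|)$ and*
$$\|\mu-f_*\|_{TV}\le\frac{C\kappa}{h^2(q+|u|)}+o(1).$$
*The measure $\mu$ and its translate by $1/q$ differ by $o(1)$ in total variation. If $k=1$, then*
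$$v=r+DJ_*+\mathcal O\big(h^{2.05}(1+|u|)\big).$$

*Proof* If $g$ is periodic and $g'+ug=\phi$, then considering the extrema of $g$ and $g'$ shows that
$$|u|\,\|g\|\le\|\phi\|,\qquad\|g'\|\le2\|\phi\|,\qquad\|g''\|\le2\|\phi'\|.\tag{22}$$

*Step 1: the delays.* Let $g_0(t)=Z_*^{-1}\int_0^{1/q}e^{-U(t-y)-uy}\,dy$. Then
$$\int_0^1e^Ug_0=1,\qquad c\le e^Ug_0\le C,\qquad e^U(g_0'+ug_0)=J_*.$$
Since $|J_*|\le C|u|$, (22) gives $\|g_0\|_*\le C(1+|u|)$. The corresponding function $H$ of Lemma 6 satisfies the conditions of Lemma 3, with $v_0=r+DJ_*$ and $\varepsilon=Ch^{2.05}(1+|u|)\le h$. This gives the bound on $\kappa$. The formula for $v$ is (20) with $g=g_0$ and $\kappa=0$.

*Step 2: reduction to smooth test functions.* Let $\|\phi\|\le1$. By (10), $P_0^K\phi$ differs negligibly from a trigonometric polynomial $\phi_1$ of degree at most $h^{-7/8}\log n$. Thus $\|\phi_1\|\le2$, and Bernstein's inequality for trigonometric polynomials gives $\|\phi_1'\|\lesssim h^{-7/8}$. For $l<q$, it follows that $\|P_0^l\phi_1-\phi_1(\cdot+lr)\|\lesssim qh^{1/8}$.

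Let $\bar\phi=q^{-1}\sum_{l=0}^{q-1}\phi_1(\cdot+lr)$. By (13), uniformly in $\phi$,
$$\mu(\phi)=\mu(\bar\phi)+o(1).$$
Translating $\phi$ by $1/q$ does not change $\bar\phi$, which proves the claim about translates. Furthermore, $K$ steps of $P_0$ produce a shift by $Kr$, plus a random shift of mean absolute value $\mathcal O(h^{3/4})$. Since $f_*$ has period $1/q$ and $\int|f_*'|\lesssim h^{-1/2}$, we also have $\int f_*\bar\phi=\int f_*\phi+o(1)$.

*Step 3: solving the equation.* Put $\psi=\bar\phi-\int f_*\bar\phi$. There is a smooth function $g$ of period $1/q$ with
$$e^U(g'+ug)=\psi,\qquad\int_0^1e^Ug=0.$$
Indeed, for $u\ne0$ the differential equation has a unique periodic solution, and the second condition follows from (21). For $u=0$, the density $f_*$ is proportional to $e^{-U}$. Then $e^{-U}\psi$ has mean zero, and we choose the constant of integration suitably.

The function $g$ has a zero in each period, so $\|g\|\le\|g'\|/q$. By (22), $\|g\|\le C/(q+|u|)$ and $\|g\|_*\le C$. Now (20), with $\bar H=0$, gives
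$$|\mu(\psi)|\le\frac{C\kappa}{h^2(q+|u|)}+Ch^{0.05}.$$
Together with Step 2, this completes the proof. □

## 7 Load distribution

### 7.1 From phases to nodes

**Lemma 7** *Let $f$ be a probability density on the circle with $|(\log f)'|\lesssim h^{-1/2}$. Then*
$$\sum_{i=1}^n\Big|L_i-\frac{f(S_i)}n\Big|\le\|\mu-f\|_{TV}+o(1).$$

*Proof* Let $W_i(t)$ be the probability that the attempt $\Phi(t)$ belongs to node $i$. This attempt is transmission $j+k$ when $t=t_j$ and step $j$ is not delayed. Since $\sum_iW_i=1$, we obtain
$$\sum_i|L_i-\mu(W_i)|\le2\kappa_0,\qquad\sum_i\Big|\mu(W_i)-\int fW_i\Big|\le\|\mu-f\|_{TV}.$$
Up to negligible terms, and uniformly in $i$,
$$\int fW_i=\int_0^{y_*}\!\!\int_0^y\frac{f(S_i-z)\,G(S_i-z,y)}{1-\eta-(y-z)}\,dz\,dy=(1+o(1))\frac{f(S_i)}{1-\eta}\int_0^\infty yG_0(y)\,dy.$$
The right-hand side equals $(1+o(1))f(S_i)/n$. The left-hand sides sum to 1, so the errors sum to $o(1)$. □

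Under (4), $\rho$ lies on the major arc of $r=p/q$, and $\Delta/h\to0$. Lemmas 4 and 5 give
$$nD\to(1-\pi/4)(1-r),\qquad\alpha_n\to\alpha,\qquad u/q\to\nu.$$
In the proofs below, we work on the event $\|B_n\|\le C_0$ and finally let $C_0\to\infty$.

*Proof of Theorem 3* By Lemma 4, $\|f_*-f_{B_n}(q\,\cdot)\|\to0$ and $qZ_*-Z_{B_n}\to0$. Since $\kappa=0$, Proposition 2 and Lemma 7 give the first claim. The limit of $I_n$ follows from Donsker's theorem and the uniform convergence of the empirical distribution of the $qS_i \bmod 1$. The limit for $1/N=v$ follows from the last part of Proposition 2. □

*Proof of Theorem 2* Since $u$ is bounded, Proposition 2 gives $\kappa\le Ch^2$. Taking $g=1$ in (20) shows that $|v-r|\le Ch^2$. For each fixed smooth $g$ of period $1/q$, (20) then gives
$$\Big|\int e^{\alpha B_n(qs)}g'(s)\,\mu(ds)\Big|\le C\|g\|+o(1),$$
where $C$ does not depend on $g$. The sender of $t_{j+k}$ started its interval in $(t_j,t_{j+k}-\eta]$. Hence, by Lemma 2, $|\mathcal L_n(\phi)-\mu(\phi)|\le Ch\|\phi'\|$.

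The vector $(B_n,\mu,\mathcal L_n,I_n)$ is tight, and any subsequential limit has the form $(B,\mathcal L,\mathcal L,I)$. By Skorokhod's representation, we may assume almost sure convergence, which is uniform in the first coordinate. By Proposition 2, $\mathcal L$ has period $1/q$.

Pass to the limit in the last display, for a countable set of $g$ that is dense in the $C^1$ norm. This shows that the distributional derivative of $e^{\alpha B(qs)}\mathcal L(ds)$ is almost surely a finite measure. So $e^{\alpha B(qs)}\mathcal L(ds)$ has a density of bounded variation.

On the event $I=0$, the measure $\mathcal L$ is Lebesgue measure. Then $e^{\alpha B}$, and hence $B$, has bounded variation, which has probability zero. Thus $I>0$ almost surely in every subsequential limit, which proves the first claim. □

*Proof of Theorem 1* If (3) fails, then (4) holds along a subsequence. By Theorem 2, $I_n$ does not tend to zero in probability.

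Conversely, assume (3). By Lemma 7 with $f=1$, it suffices to show that $\|\mu-1\|_{TV}\to0$ in probability. After passing to subsequences, there are three cases. The first is that $\rho$ lies on the minor arcs, and Proposition 1 applies. In the other two, $\rho$ lies on a major arc, and either $q\to\infty$ or $r$ is fixed. For fixed $r$, (3) and Lemma 5 give $|u|\to\infty$. In both cases, Proposition 2 gives $\|\mu-f_*\|_{TV}\to0$.

It remains to show that $f_*\to1$. If $q\to\infty$, this holds because $\|U\|\to0$. If $q$ is fixed and $|u|\to\infty$, the weight $e^{-uy}$ concentrates near $y=0$ or $y=1/q$. There $U(t+y)-U(t)$ is uniformly small in probability, by Lemma 4 and Donsker's theorem. □

### 7.2 Discussion of results

The mechanism can be summarized informally. A transmission is followed, $k$ transmissions later, by one whose phase is larger by about $\rho$. Away from resonance, the phase travels around the circle and averages out the irregularities of the skews. At resonance, it keeps returning to the same $q$ places. It then diffuses with variance of order $1/n$ per step, while the skews produce a drift that behaves as $1/n$ times white noise. The two effects have the same size, so a potential of order one remains.

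As an example, take $k=1$. The standard choice $\eta=\frac12$ gives an asymptotically uniform load. Now lower it to $\eta=\frac12-\sqrt{\pi/(4n)}$, so that $N_P=2+\mathcal O(n^{-1})$. Then (4) holds with $p/q=\frac12$ and $x=\pi/4$. The load follows the profile (6) with $\alpha=\sqrt\pi/(4-\pi)\approx2.06$. Thus, in a large cell, a slightly *shorter* listen-only period can make the load much less even.

The example also shows a limitation of the Poisson model. By Theorem 3, it predicts the message count at resonance with an error of only $\mathcal O(n^{-1})$ in probability. Yet its uniform distribution of transmission phases is wrong at leading order.

## 8 Conclusion

We studied how Trickle divides its transmissions among the nodes of a large lossless cell with fixed uniform random skews. For every fixed $k$, and $\eta$ bounded away from 0 and 1, the load becomes uniform in total variation exactly when the non-resonance condition (3) holds. At resonance, the load profile contains the exponential of a Brownian bridge as a factor. For $k=1$, we determined the profile completely.

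Several questions remain. For $k\ge2$, we have not identified the factor of bounded variation in Theorem 2. Our results concern total variation, and do not give the asymptotics of the largest individual load. Finally, the limits $\eta\to0$ and $\eta\to1$, clock drift and packet loss are not covered.

## Appendix: Proofs of Lemmas 4 and 5

Put $\omega_m=2\pi mh$ and $\Lambda(\omega)=\mathbb E^0e^{\mathrm i\omega\zeta/h}=e^{\mathrm i\omega\Delta/h}\Lambda_0(\omega)$. Then $\lambda_m=e_m(r)\Lambda(\omega_m)$. Uniformly in $|\Delta|\le h$, we have $|\Lambda(\omega)|\le(1+c\omega^2)^{-1}$, and each derivative of $\Lambda$ is $\mathcal O((1+\omega^2)^{-1})$.

*Proof of Lemma 4* Let
$$Q(\omega)=\frac{1-\Lambda(\omega)+\mathrm i\omega\Delta/h}{\omega^2}.$$
This function is smooth, has positive real part, and satisfies $Q(0)=D/h^2$. If $U'=e_m$, then $\mathbb E^0\int_0^\zeta U_t(z)\,dz=h^2Q(\omega_m)e_m(t)$.

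Fix a smooth even function $\vartheta$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Put $\vartheta_m=\vartheta(\omega_m)\mathbb 1\{q\mid m\}$, and define
$$U'=-h^{-2}\,\Gamma_1*b_1,\qquad\chi=b_1+\Gamma_2*b_1,\qquad\hat\Gamma_1(m)=\frac{\vartheta_m}{Q(\omega_m)},\qquad\hat\Gamma_2(m)=\frac{\lambda_m-\vartheta_m}{1-\lambda_m},\tag{23}$$
with $\hat\Gamma_2(0)=-1$. Since $\hat b_1(0)=0$, the function $U$ has period $1/q$. Both sides of (16) have Fourier coefficients $(1-\vartheta_m)\hat b_1(m)$, and their difference is continuous. So (16) holds everywhere.

To estimate the kernels, we use Poisson summation in the form
$$\sum_{m\equiv a\ (\mathrm{mod}\ q)}\sigma(\omega_m)e_m(t)=\frac1{qh}\sum_{j\in\mathbb Z}e_a(j/q)\,\check\sigma\Big(\frac{t-j/q}h\Big),\qquad\check\sigma(y)=\frac1{2\pi}\int\sigma(\omega)e^{\mathrm i\omega y}d\omega.$$
For $\Gamma_1$, only the class $a=0$ occurs. The function $\check\sigma$ decays rapidly, uniformly in the parameters, and has integral $h^2/D$. Hence $\int_0^1|\Gamma_1|\le C$.

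For $\Gamma_2$, the class $a=0$ has $\sigma=(\Lambda-\vartheta)/(1-\Lambda)$, which equals $-1$ on $[-1,1]$. The other classes have $\sigma=z\Lambda/(1-z\Lambda)$, where $z\ne1$ is a $q$th root of unity. Here $|1-z\Lambda|\ge c/q^2$. For $|\omega|\le c/q$ this follows from $|1-z|\ge4/q$, and for larger $|\omega|$ from the bound on $|\Lambda|$. In all classes, therefore, $|\sigma^{(l)}(\omega)|\le C_lq^{2l+2}/(1+\omega^2)$. This gives
$$|\Gamma_2(t)|\le C_l\,\frac{q^2}h\sum_{j\in\mathbb Z}\Big(1+\frac{|t-j/q|}{q^2h}\Big)^{-l}\qquad\text{for every }l\ge2.$$
In particular, $\int_0^1|\Gamma_2|\le Cq^5$. The bounds on $U'$ and $\chi$ follow from $\|b_1\|\lesssim h^{3/2}$. We also note that both kernels have negligible mass at distance more than $h^{0.99}$ from $\mathbb Z/q$.

Finally, let $\Xi(t)=\xi((0,t])$, extended periodically. By (7), a periodic primitive of $b_1=-\int G_0X\,dy$ is
$$-\frac1{1-\eta}\int_0^\infty G_0(y)\int_0^y\!\!\int_0^z\Xi(t+s)\,ds\,dz\,dy=-\frac{h^3\sqrt{\pi/2}}{2(1-\eta)}\big(\Xi(t)+\tilde{\mathcal O}(h^{-1/2})\big).$$
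Convolving with $-h^{-2}\Gamma_1$ shows that, up to an additive constant,
$$U(t)=\frac{h^3\sqrt{\pi/2}}{2(1-\eta)D}\cdot\frac1q\sum_{j=0}^{q-1}\Xi(t+j/q)+\tilde{\mathcal O}(h^{1/2}).$$
The sum over $j$ equals $\sqrt nB_n(qt)$ plus a constant. Choosing the additive constant in $U$ accordingly completes the proof. □

*Proof of Lemma 5* We first show that $P_0^KR$ concentrates, and then compute the constant.

*Step 1: concentration.* Replace the skews by a Poisson process of intensity $n$ on the circle. It has exactly $n$ points with probability at least $c/\sqrt n$, so events of negligible probability remain negligible after conditioning on this. Condition (7) still fails with negligible probability. Since $R$ involves only increments of $U$, it is defined by (17) and (23), and it is stationary in $t$.

Restrict $\Gamma_1$ and $\Gamma_2$ to within distance $h^{0.99}$ of $\mathbb Z/q$, and restrict all integrals over the waiting time to $y\le y_*$. Then truncate the result at $\pm q^5h^2(\log n)^C$, with $C$ large. This gives a stationary field $\tilde R$, which differs negligibly from $R$ under (7). The value $\tilde R(t)$ depends only on the points within distance $2h^{0.99}$ of $t+\mathbb Z/q$. Put $w=\mathbb E\tilde R(0)$.

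Cut the circle of length $1/q$ into an even number of arcs, with lengths between $5h^{0.99}$ and $10h^{0.99}$, and lift them to the unit circle. The density of $P_0^K(t,\cdot)$ on the unit circle is at most $\sum_m|\lambda_m|^K\le Ch^{-7/8}$. So each lifted arc has mass at most $Cqh^{0.115}$.

The contributions of the odd arcs to $P_0^K\tilde R(t)$ are independent, and so are those of the even arcs. By Hoeffding's inequality, outside an event of negligible probability,
$$|P_0^K\tilde R(t)-w|\lesssim q^5h^2\,(qh^{0.115})^{1/2}\le h^{2.052}.$$
The function $P_0^K\tilde R$ has a polynomially bounded derivative, so a union bound over a grid makes this uniform in $t$. This proves the first claim.

The same argument applies to $b-b_1$ alone. For Poisson skews, $\mathbb E\,G(t,y)=G_0(y)$ and $\mathbb E X(t,y)=0$ when $y\le y_*$, so the corresponding constant is negligible. We now return to $n$ independent skews. Integrating over $t$, we have, outside an event of negligible probability,
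$$\int_0^1R=w+\mathcal O(h^{2.05}),\qquad\int_0^1(b-b_1)=\mathcal O(h^{2.05}).$$

*Step 2: a cancellation.* Adding a constant to $U$ does not change $R$. So assume that $U$ has mean zero, and let $\mathcal U$ be its periodic primitive of mean zero. Then $V_1\Theta_t(t)=V_1(\mathcal U+\chi)(t)-U(t)b_1(t)$. By translation invariance of Lebesgue measure and the periodicity of $U$,
$$\int_0^1\tfrac12U_t(z)^2\,dt=-\int_0^1U(t)U_t(z)\,dt,\qquad\int_0^1\mathbb E^0\big[\chi(t+r+\zeta)U_t(\zeta)\big]\,dt=\int_0^1U\,A\chi.$$
By (16), the expectation in (17) therefore integrates to $\int Ub_1$, which cancels the term $-Ub_1$. Hence
$$w=\mathbb E\int_0^1V_1(\mathcal U+\chi)(t)\,dt+\mathcal O(h^{2.05}).\tag{24}$$
Here the expectation is over the skews. We may take it because the integral is bounded by a power of $n$ for all skews.

*Step 3: evaluation.* For $m\ne0$, a change of variables gives $\hat b_1(m)=-h^3(1-\eta)^{-1}A_1(\omega_m)\hat\xi(m)$. Similarly,
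$$\int_0^1V_1e_m(t)\,dt=-\frac{h^2}{1-\eta}\,\mathrm i\omega_m\,e_m(\eta)A_2(\omega_m)\,\hat\xi(-m).$$
By (23), the $m$th Fourier coefficient of $\mathcal U+\chi$ is $\tau_m\hat b_1(m)$, where
$$\tau_m=\frac{\vartheta_m}{\omega_m^2Q(\omega_m)}+\frac{1-\vartheta_m}{1-\lambda_m}.$$
Since $\mathbb E|\hat\xi(m)|^2=n$ and $h^2/(1-\eta)=1/n$, Eq. (24) becomes
$$nw=h\sum_{m\ne0}\operatorname{Re}\big[\mathrm i\omega_mA_1(\omega_m)A_2(\omega_m)\,e_m(\eta)\,\tau_m\big]+o(1).$$

Now fix $r$, and split the sum into classes modulo $q$. On each class, $z=e_m(r)$ is constant and $e_m(\eta)=z\,e^{\mathrm i\omega_m(\Delta/h-\sqrt{\pi/2})}$.

The summand is bounded by $C_q/(1+\omega_m^2)$. For large $|\omega|$, this follows from $A_1=\mathcal O(|\omega|^{-1})$ and $A_2=\mathcal O(\omega^{-2})$. Near $\omega=0$, only the class $z=1$ needs attention. There the bracket equals $\mathrm i/\omega$ times a smooth function that is real at 0, so its real part is bounded. Thus $nw$ is bounded.

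If $\Delta/h\to0$, the sum over each class is a convergent Riemann sum with mesh $2\pi qh$. We obtain
$$nw\to\frac1{2\pi}\int_{-\infty}^\infty\operatorname{Re}\Big[\mathrm i\omega A_1(\omega)A_2(\omega)e^{-\mathrm i\omega\sqrt{\pi/2}}\,\frac1q\sum_{z^q=1}\frac z{1-z\Lambda_0(\omega)}\Big]\,d\omega.$$
The average over $z$ equals $\Lambda_0^{q-1}/(1-\Lambda_0^q)$, and the integrand is even. So the integral in (5) converges, and the limit is $c_q$. □
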